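\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\asdim}{\operatorname{asdim}}
\newcommand{\knom}{\kappa^{\mathrm{nom}}}
\newcommand{\krob}{\kappa^{\mathrm{rob}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{abstract}
Decentralized supervisory control enforces regular language specifications on large networks through open--loop local controllers, each computed from a small part of the model. We determine how much accuracy this costs. We consider discrete--time networks with finite input sets that contract at rate $\lambda<1$ in the infinity norm. Each input is computed from the interaction graph, the models within a finite radius, and a finite preview of the word to be enforced. Matching one transition at a time guarantees $(1+\lambda)/(1-\lambda)$ times the optimal centralized error. We prove that on $d$--dimensional grids the best factor, as an infimum over radius and preview, is exactly $1+2(\lambda+\dots+\lambda^{d+1})$. The upper bound holds on every class of graphs of asymptotic dimension at most $d$. The lower bound is topological and already holds for linear networks. On large grids with $N$ nodes, it survives a broadcast of $cN$ bits by a fully informed coordinator, where $c>0$ depends on $d$ and the radius. We also obtain the exact factor for every minor--closed class of graphs. For an arbitrary class, the factor stays bounded as $\lambda\to1$ if and only if the asymptotic dimension is finite.
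\end{abstract}

\title[Network Dimension and Decentralized Supervisory Control]{Network Dimension and the Accuracy of\\ Locally Designed Supervisory Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}\label{sec1}

Cyber--physical infrastructures such as buildings, power grids and road networks consist of many coupled units, laid out along a line, over a surface or in a volume. Their actuators often have only a few settings, and no single designer may have access to the whole model. It is then natural to compute each controller from the data of nearby units, and to ask what is lost by doing so.

Decentralized design under logic specifications has been studied for discrete--event systems \cite{RW}, for networks of finite state systems \cite{Pola26}, and for continuous systems through compositional abstractions \cite{SJZG}. Our starting point is the work of Pola, Pepe and Di Benedetto \cite{PPD} on incrementally stable networks with finite input sets. Their controllers agree in advance on a word of a regular language, and each one selects, from its own model, an input matching the current transition of that word. They prove that this design enforces the same words as a centralized one. The centralized design in that comparison also matches one transition at a time. Their result therefore leaves open how far both designs are from the best input sequence, and how much can be gained by looking further in space and time.

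The aim of this paper is to answer these questions for networks that contract at rate $\lambda\in(0,1)$ in the infinity norm. We allow any open--loop design in which an input depends on the interaction graph, on the models within a finite radius, and on the word up to a finite preview. We measure the design by the worst--case ratio between its error and the optimal error. Set
\begin{equation}\label{kappa}
\kappa_d=1+2\sum_{k=1}^{d+1}\lambda^k,\qquad \kappa_\infty=\frac{1+\lambda}{1-\lambda}.
\end{equation}
The rule underlying \cite{PPD}, without state quantization, guarantees ratio $\kappa_\infty$. We prove the following.
\begin{itemize}
\item[(i)] On every class of graphs of asymptotic dimension at most $d$, ratio $\kappa_d+\varepsilon$ is achievable for every $\varepsilon>0$ (Theorem \ref{ThUpper} and Corollary \ref{CorUpper}). Note that $\kappa_d<2d+3$ for all $\lambda$.
\item[(ii)] On $d$--dimensional grids no such design has ratio below $\kappa_d$. This holds for linear subsystems whose size depends only on $d$. For fixed $d$ and radius, a coordinator must broadcast a number of bits proportional to the number of nodes to do better (Theorem \ref{ThGrid}).
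\item[(iii)] For a minor--closed class the optimal ratio is one of $\kappa_0,\kappa_1,\kappa_2,\kappa_\infty$, and we determine which. For instance, it is $\kappa_1$ for forests and $\kappa_2$ for planar graphs (Corollary \ref{CorExact}).
\item[(iv)] For any class of asymptotic dimension $d\leq\infty$, the optimal ratio tends as $\lambda\to1$ to a value between $2d+1$ and $2d+3$. If the guarantee must cover a ball of initial states, the limit is exactly $2d+3$ (Theorem \ref{ThAsdim}).
\end{itemize}

The closest quantitative results concern continuous inputs. Competitive ratios for design with limited model information were introduced for linear quadratic control in \cite{LD} and developed in \cite{FLJ}. For linear quadratic and strongly convex problems, under suitable stability and growth conditions, the loss due to a finite radius or preview decays exponentially \cite{LGQKW,SLQWA,XKQ,ZM}. With finite input sets, by (ii), the loss does not vanish as radius and preview grow.

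Our proofs draw on several known ideas. Covers by a few families of separated clusters are standard in distributed computing \cite{AGLP}, as is the model in which the graph is known in advance \cite{FHSS}. Asymptotic dimension is due to Gromov \cite{Gromov}. It was determined for minor--closed classes in \cite{BBE}, and it yields upper bounds for local approximation of dominating sets and related problems \cite{BDG}. Decompositions of space--time into dependence cones are used in stencil computations \cite{FS}. Applying a Sperner--type lemma to indistinguishable local views is the method behind the impossibility of set agreement \cite{HS,SZ}. To our knowledge, neither the constants $\kappa_d$ nor a characterization of asymptotic dimension by control performance has appeared before.

Section \ref{sec2} states the problem, and Section \ref{sec3} proves two combinatorial lemmas. Section \ref{sec4} gives the design and Section \ref{sec5} the lower bounds. Section \ref{sec6} treats regular languages and computational cost. Section \ref{sec7} discusses an example, and Section \ref{sec8} lists what remains open. The Appendix contains notation and a classical topological lemma.

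\section{Contractive networks and the local design problem}\label{sec2}

Let $G=(V,E)$ be a finite undirected graph with $N\geq1$ nodes, and let $\mathcal{N}[i]$ consist of $i$ and its neighbors. A \emph{network on $G$} is a collection of control systems
\[
\Sigma_i:\quad x_i(t+1)=f_i(x(t),u_i(t)),\qquad x_i(t)\in\mathbb{R}^{n_i},\quad u_i(t)\in\U_i,\quad i\in V,
\]
where each $\U_i$ is finite and nonempty. We call $(f_i,\U_i)$ the \emph{model} of node $i$. Throughout the paper we make the following

\begin{assumption}\label{A1}
There is a given $\lambda\in(0,1)$ such that, for all $i$, $x$, $x'$ and $u_i\in\U_i$,
\[
\Vert f_i(x,u_i)-f_i(x',u_i)\Vert\leq\lambda\max_{j\in\mathcal{N}[i]}\Vert x_j-x'_j\Vert .
\]
\end{assumption}

This is the special case of the stability assumption of \cite{PPD} in which the Lyapunov function is $\Vert x-x'\Vert$ and decreases at a linear rate, as in the example of that paper.

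A \emph{word} is a sequence $\q=q_0\dots q_T$ of states $q_t=(q_{t,i})_{i\in V}$. The \emph{error} of a trajectory is $\max_{t\in[0;T]}\Vert x(t)-q_t\Vert$. For $\theta>0$, the word is \emph{$\theta$--enforceable} if some trajectory has error at most $\theta$. It is \emph{$\theta$--enforceable from $q_0$} if such a trajectory exists with $x(0)=q_0$.

\begin{definition}\label{DefScheme}
Let $\G$ be a nonempty class of graphs, $R\in\mathbb{N}_0$ and $H\in\mathbb{N}_0\cup\{\infty\}$. A \emph{scheme} with \emph{radius} $R$ and \emph{preview} $H$ assigns inputs $u_i(t)\in\U_i$ to every network on a graph $G\in\G$, every word and every $\theta>0$, in such a way that $u_i(t)$ depends only on
\begin{itemize}
\item $G$, $i$, $t$, $T$, $\lambda$ and $\theta$;
\item the models of the nodes $j$ with $\dist(i,j)\leq R$;
\item the symbols $q_s$ with $s\leq t+H$, including all their components.
\end{itemize}
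\end{definition}

No limit is placed on computation. As in \cite{PPD}, the resulting local controllers are open--loop, and their common state is the position in the word.

\begin{definition}\label{DefRatio}
A scheme has \emph{nominal ratio} at most $\kappa$ if, whenever $\q$ is $\theta$--enforceable from $q_0$, its inputs give error at most $\kappa\theta$ from $x(0)=q_0$. It has \emph{robust ratio} at most $\kappa$ if, whenever $\q$ is $\theta$--enforceable, its inputs give error at most $\kappa\theta$ from every $x(0)$ with $\Vert x(0)-q_0\Vert\leq\theta$.
\end{definition}

\begin{problem}\label{problem}
Find the infima $\knom(\G,\lambda)$ and $\krob(\G,\lambda)$ of the two ratios over all schemes with finite radius and finite preview.
\end{problem}

Clearly $\knom\leq\krob$, and both are nondecreasing in $\lambda$. The nominal ratio measures only the cost of missing information, since a designer who knows the whole network and word achieves ratio $1$. The robust ratio also charges for uncertainty in the initial state. It reflects the requirement in \cite{PPD} that the controllers work from a neighborhood of $q_0$.

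The rule of \cite{PPD}, without state quantization, gives the following baseline.

\begin{proposition}\label{PropBase}
Let $u_i(t)$ minimize $\Vert f_i(q_t,u_i)-q_{t+1,i}\Vert$ over $\U_i$. This scheme has radius $0$, preview $1$ and robust ratio at most $\kappa_\infty$.
\end{proposition}

\begin{proof}
If inputs $u^*$ produce a trajectory with error at most $\theta$, then $\Vert f_i(q_t,u_i^*(t))-q_{t+1,i}\Vert\leq(1+\lambda)\theta$. Under the scheme we therefore have $\Vert x(t+1)-q_{t+1}\Vert\leq\lambda\Vert x(t)-q_t\Vert+(1+\lambda)\theta$. The claim follows by induction.
\end{proof}

\section{Covering networks in space and time}\label{sec3}

An \emph{$(r,D)$--cover} of $G$ with $d+1$ families consists of families $\mathcal{K}_0,\dots,\mathcal{K}_d$ of nonempty sets of nodes, called \emph{clusters}, with three properties. The clusters cover $V$. Two nodes of one cluster are at distance at most $D$ in $G$. Distinct clusters of one family are at distance greater than $r$.

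\begin{definition}\cite{Gromov,BBE}
The \emph{asymptotic dimension} $\asdim\G$ is the least $d\geq0$ with the following property: for every $r$ there is a $D$ such that each $G\in\G$ has an $(r,D)$--cover with $d+1$ families. If no such $d$ exists, then $\asdim\G=\infty$.
\end{definition}

An \emph{event} is a pair $(i,t)$, standing for the choice of $u_i(t)$. A \emph{causal path} with $k$ steps is a sequence of events $(i_0,t),(i_1,t+1),\dots,(i_k,t+k)$ with $i_{m-1}\in\mathcal{N}[i_m]$ for all $m\in[1;k]$. A function of events \emph{changes} at a step if it takes different values at the two ends of the step. The two lemmas of this section relate covers to functions that rarely change along causal paths.

Fix an integer $L\geq1$, set $P=2L$, and take a $(2P,D)$--cover with families $\mathcal{K}_0,\dots,\mathcal{K}_d$. Let $V_k$ be the union of the clusters in $\mathcal{K}_k$. Write an integer time as $t=bP+s$ with $s\in[0;P-1]$, and call $b$ its \emph{block}. Define
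\[
k(i,t)=\min\{k:\dist(i,V_k)\leq P-1-s\}.
\]
The minimum exists because the sets $V_k$ cover $V$. By separation, exactly one cluster $K(i,t)\in\mathcal{K}_{k(i,t)}$ is within distance $P-1-s$ of $i$. Set
\begin{equation}\label{pi}
\pi(i,t)=(b,k(i,t),K(i,t)).
\end{equation}

\begin{lemma}\label{LemFew}
The function $\pi$ changes at most $d+1$ times along any causal path with at most $L$ steps.
\end{lemma}

\begin{proof}
Consider a step from $(i,t)$ to $(j,t+1)$ inside a block. A cluster within distance $P-2-s$ of $j$ is within distance $P-1-s$ of $i$. Hence $k(i,t)\leq k(j,t+1)$, and equality implies $K(i,t)=K(j,t+1)$. A change inside a block is thus a strict increase from some value $k\in[0;d-1]$, which we call an \emph{exit from $k$}. Within one block the path has at most one exit from each $k$.

Since $L<P$, at most one step of the path joins two blocks. Suppose that the path exits from the same $k$ in both. Let the first exit start at $(i,bP+s)$ and the second end at $(j,(b+1)P+s')$. Then $\dist(i,V_k)\leq P-1-s$ and $\dist(j,V_k)\geq P-s'$. These two events are $\ell=P+s'-s$ steps apart, so
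\[
\ell\geq\dist(i,j)\geq s-s'+1=P+1-\ell .
\]
This gives $\ell>L$, a contradiction. The path therefore has at most $d$ exits and one change of block.
\end{proof}

\begin{lemma}\label{LemCover}
Let $d,r\geq1$ be integers, and let $\omega:V\times[0;rd]\to V$ satisfy $\dist(i,\omega(i,t))\leq\rho$ for all $(i,t)$. Suppose that $\omega$ changes at most $d-1$ times along every causal path from time $0$ to time $rd$. Then $G$ has an $(r,2\rho)$--cover with $d$ families.
\end{lemma}

\begin{proof}
Let $g(i,t)$ be the largest number of changes along a causal path from time $0$ to $(i,t)$. A path can be prolonged by staying at its last node, so $g(i,t)\in[0;d-1]$. If $\dist(i,j)\leq t'-t$, then a causal path joins $(i,t)$ to $(j,t')$, and
\begin{equation}\label{mono}
g(j,t')\geq g(i,t)+\ind[\omega(i,t)\neq\omega(j,t')].
\end{equation}
The $d+1$ numbers $g(i,0),g(i,r),\dots,g(i,rd)$ are nondecreasing, so two consecutive ones coincide. Choose $t_i$ with $g(i,t_i)=g(i,t_i+r)$, and call this value $\chi(i)$. By (\ref{mono}) we have $\omega(i,t_i)=\omega(i,t_i+r)$. Call this node $\gamma(i)$.

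Suppose that $\dist(i,j)\leq r$ and $\chi(i)=\chi(j)$, with $t_i\leq t_j$. Applying (\ref{mono}) to $(i,t_i)$ and $(j,t_j+r)$ gives $\gamma(i)=\gamma(j)$.

For $k\in[0;d-1]$, join two nodes of $\chi^{-1}(k)$ when their distance is at most $r$, and let $\mathcal{K}_k$ be the family of connected components. Distinct components are at distance greater than $r$. The function $\gamma$ is constant on each component, which therefore lies in a ball of radius $\rho$.
\end{proof}

\section{Local supervisory control design}\label{sec4}

We keep $L$, $P$, the cover and the function $\pi$ of Section \ref{sec3}. Fix $\delta>0$ and set $\theta'=(1+\delta)\theta$. For each block and cluster, we solve the control problem on the events of that block that can influence the cluster.

\begin{definition}\label{DefPlan}
Let $K$ be a cluster and $0\leq bP<T$. Write $t=bP+s$ with $s\geq0$. A \emph{plan} for $(b,K)$ consists of states $z_i(t)$, for $t\leq T$ and $\dist(i,K)\leq P-s$, and inputs $v_i(t)\in\U_i$, for $t<T$ and $\dist(i,K)\leq P-1-s$, such that:
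\begin{itemize}
\item[(P1)] $z_i(bP)-q_{bP,i}\in2\delta\theta\,\mathbb{Z}^{n_i}$ whenever $z_i(bP)$ is defined;
\item[(P2)] $z_i(t+1)=f_i(z(t),v_i(t))$ whenever $v_i(t)$ is defined;
\item[(P3)] $\Vert z_i(t)-q_{t,i}\Vert\leq\theta'$ whenever $z_i(t)$ is defined.
\end{itemize}
The word is \emph{locally enforceable} if a plan exists for every $(b,K)$.
\end{definition}

In (P2), all states on which $f_i$ depends belong to the plan. By (P1)--(P3), there are finitely many plans for $(b,K)$. They are determined by the models within distance $P$ of $K$ and by the symbols $q_t$ with $bP\leq t\leq(b+1)P$. Select one by a fixed rule that uses only these data, and denote it by $(z^\pi,v^\pi)$ for $\pi=(b,k,K)$. The local controllers apply
\begin{equation}\label{ctrl}
u_i(t)=v_i^{\pi(i,t)}(t),
\end{equation}
or a default input if the required plan does not exist. This is a scheme with radius $D+4L$ and preview $2L$. We can now state the upper bound.

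\begin{theorem}\label{ThUpper}
Suppose that Assumption \ref{A1} holds and that $G$ has a $(4L,D)$--cover with $d+1$ families. Then every $\theta$--enforceable word is locally enforceable. For every locally enforceable word and every $x(0)$ with $\Vert x(0)-q_0\Vert\leq\theta$, the inputs (\ref{ctrl}) give error at most
\begin{equation}\label{bound}
(1+\delta)\left(1+\frac{2(\lambda+\dots+\lambda^{d+1})}{1-\lambda^L}\right)\theta .
\end{equation}
\end{theorem}

\begin{proof}
Let $x^*$ be a trajectory with inputs $u^*$ and error at most $\theta$. Round $x^*(bP)$ to the grid in (P1), which moves it by at most $\delta\theta$, and apply $u^*$ from there. By Assumption \ref{A1}, the new trajectory stays within $\delta\theta$ of $x^*$. Its restriction is a plan for $(b,K)$.

Now let the word be locally enforceable, and let $x$ be a trajectory under (\ref{ctrl}) with $\Vert x(0)-q_0\Vert\leq\theta$. Set $e(i,-1)=0$ and
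\[
e(i,t)=\Vert x_i(t+1)-z_i^{\pi(i,t)}(t+1)\Vert,\qquad t\in[0;T-1].
\]
For $t\in[0;T-1]$ and $j\in\mathcal{N}[i]$, we claim that
\[
\Vert x_j(t)-z_j^{\pi(i,t)}(t)\Vert\leq e(j,t-1)+2\theta'\,\ind[\pi(j,t-1)\neq\pi(i,t)].
\]
For $t\geq1$, this holds because the values of $z_j(t)$ in any two plans are within $2\theta'$ of each other, by (P3). For $t=0$, the indicator equals $1$ because the block changes, and both $x_j(0)$ and $z_j^{\pi(i,0)}(0)$ are within $\theta'$ of $q_{0,j}$. By (P2) and Assumption \ref{A1},
\[
e(i,t)\leq\lambda\max_{j\in\mathcal{N}[i]}\big(e(j,t-1)+2\theta'\,\ind[\pi(j,t-1)\neq\pi(i,t)]\big).
\]
Following maximizers back to time $-1$ yields a causal path ending at $(i,t)$ for which
\[
e(i,t)\leq2\theta'\sum_{m=1}^{t+1}\lambda^m c_m .
\]
Here $c_m=1$ if $\pi$ changes at the $m$--th step from the end, and $c_m=0$ otherwise. By Lemma \ref{LemFew}, the indices $m\in[gL+1;(g+1)L]$ contribute at most $\lambda^{gL}(\lambda+\dots+\lambda^{d+1})$ to the sum. Summing over $g\geq0$ and using $\Vert x_i(t+1)-q_{t+1,i}\Vert\leq\theta'+e(i,t)$ gives (\ref{bound}).
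\end{proof}

Letting $L\to\infty$ and $\delta\to0$, we obtain

\begin{corollary}\label{CorUpper}
If $\asdim\G\leq d<\infty$, then $\knom(\G,\lambda)\leq\krob(\G,\lambda)\leq\kappa_d$.
\end{corollary}

\section{Comparison with optimal centralized design}\label{sec5}

We now show that the changes of plan in (\ref{ctrl}) correspond to a loss that every scheme incurs. Throughout this section $\theta=1$.

\subsection{Linear networks that accumulate disagreement}\label{secLin}
Fix a graph, a finite set $\Lambda$ of at least two \emph{labels}, and a \emph{depth} $\ell\geq1$. A \emph{labeled walk} is a sequence $w=(i_0,a_0)\dots(i_k,a_k)$ with $k\in[0;\ell]$, $a_m\in\Lambda$ and $i_{m-1}\in\mathcal{N}[i_m]$. For $k\geq1$, let $w'$ be $w$ without its last pair. Set $\varphi(a,b)=1$ if $a=b$ and $\varphi(a,b)=-1$ otherwise.

Node $i$ has a state coordinate $\zeta_i$, and a coordinate $y_w$ for each labeled walk with $i_k=i$. An input is specified by a label $a$ and a \emph{mode} $\mu\in[1;4]$. It acts at node $i$ by $\zeta_i^+=\kappa_\infty\mu$ and
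\begin{equation}\label{gadget}
y_w^+=
\begin{cases}
\varphi(a_0,a), & k=0,\\
\lambda y_{w'}+\varphi(a_k,a)-\lambda\varphi(a_{k-1},a)\ind[\mu\neq1], & k\geq1.
\end{cases}
\end{equation}
Identifying an input with its vector of additive terms, this is a linear network $x^+=Ax+u$. Each row of $A$ has at most one nonzero entry, equal to $\lambda$, and Assumption \ref{A1} holds. We always admit the zero input, as \cite{PPD} requires, and assign it mode $0$. The other admissible inputs are specified below.

In our words, $q_0=0$ and all $y$--coordinates are zero. The $\zeta_i$--coordinate of $q_{t+1}$ is $\kappa_\infty\mu$ for some $\mu\in[1;4]$, called the mode \emph{requested} at $(i,t)$. Using any other mode gives error at least $\kappa_\infty$.

\begin{lemma}\label{LemGadget}
The network (\ref{gadget}) has the following properties.
\begin{itemize}
\item[(i)] Suppose that one label $a$ is admissible at every event together with the requested mode. If mode $1$ is never requested, the word is $1$--enforceable. If mode $1$ is requested at all nodes at time $0$ and never afterwards, the word is $1$--enforceable from $q_0$.
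\item[(ii)] Suppose that the inputs along a causal path $(i_0,t),\dots,(i_k,t+k)$, with $k\leq\ell$, have labels $a_0,\dots,a_k$ and modes at least $2$. Then, for every initial state, some $y$--coordinate of $x(t+k+1)$ equals
\begin{equation}\label{value}
1+2\sum_{m=1}^{k}\lambda^{k+1-m}\ind[a_{m-1}\neq a_m].
\end{equation}
\item[(iii)] Suppose moreover that $t=0$ and $k<\ell$. Let the initial state have all $y_w=1$ and all $\zeta_i=0$. Then some $y$--coordinate of $x(k+1)$ exceeds (\ref{value}) by $2\lambda^{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The values $y_w=\varphi(a_k,a)$ have modulus $1$. They are preserved when all nodes use label $a$ with modes at least $2$. They are reached from $y=0$ in one step with label $a$ and mode $1$.

(ii) Let $w_m=(i_0,a_0)\dots(i_m,a_m)$ and $E_m=y_{w_m}(t+m+1)-1$. By (\ref{gadget}), $E_0=0$ and $E_m=\lambda(E_{m-1}+2\cdot\ind[a_{m-1}\neq a_m])$.

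(iii) Prefix every $w_m$ with a pair $(i_0,b)$, where $b\neq a_0$. The same recursion then starts from $E_0=2\lambda$.
\end{proof}

\subsection{Grids}
The \emph{$d$--dimensional grid} of side $n$ has nodes $[0;n-1]^d$, with edges between nodes at Euclidean distance $1$. For $d=0$ it is a single node. The class of these grids has asymptotic dimension $d$, and so does the class of grids with diagonals \cite[Section 1.2]{BBE}.

The design in \cite{PPD} includes an offline stage in which the outcomes of local tests are combined and shared. To cover such stages, we let a coordinator who knows the whole network and word broadcast $B$ bits. Formally, we are given $2^B$ schemes, and the coordinator selects one.

\begin{theorem}\label{ThGrid}
Let $d\geq0$, $n\geq3R+3$, $\nu=\lfloor n/(3R+3)\rfloor^d$ and $B\leq2^{-d-1}\nu$. Consider $2^B$ schemes with radius $R$ and preview $H$ on the $d$--dimensional grid of side $n$. In each case below there are a linear network and a word with the stated property. The network satisfies Assumption \ref{A1}, and $n_i$ and $|\U_i|$ are bounded in terms of $d$ alone.
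\begin{itemize}
\item[(a)] For $H<\infty$: the word is $1$--enforceable from $q_0$, and each scheme gives error at least $\kappa_d$ from every initial state.
\item[(b)] For $H=\infty$ and $d\geq1$: the word is $1$--enforceable, and each scheme gives error at least $\kappa_d$ from some initial state within distance $1$ of $q_0$.
\item[(c)] For $H=\infty$ and $d\geq1$: the word is $1$--enforceable from $q_0$, and each scheme gives error at least $\kappa_{d-1}$ from every initial state.
\end{itemize}
\end{theorem}

\begin{proof}
Steps 1--4 prove (a), where we may assume $H\geq1$.

\emph{Step 1: the networks.} Let $m=2R+2$. The grid contains $\nu$ translates of $[0;m]^d$ at mutual distance greater than $R$, which we call \emph{boxes}. Nodes outside the boxes have a scalar state, dynamics $x_i^+=0$, input set $\{0\}$ and specification $0$. Each box carries its own copy of (\ref{gadget}), with depth $d+1$ and labels $a=(a^0,\dots,a^d)\in\{\pm1\}^{d+1}$. Mode $3$ is admissible only with $a^0=-1$, and mode $4$ only with $a^0=1$.

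Let $p\in[0;m]^d$ denote the position in a box. For $j\in[1;d]$, restriction $(j,-1)$ admits only labels with $a^j=-1$ at the nodes with $p_j=0$. Restriction $(j,1)$ admits only labels with $a^j=1$ at the nodes with $p_j=m$. A box of \emph{type} $o\in\{\pm1\}^d$ carries the $d$ restrictions $(j,o_j)$. An \emph{overconstrained} box carries all $2d$ restrictions. There are no other constraints on inputs. We will use the following fact.

\smallskip
\noindent$(*)$ \emph{For each unit cube $C$ of a box there is a type $o$ such that the models within distance $R$ of $C$ are the same whether the box has type $o$ or is overconstrained.}
\smallskip

Indeed, let $p_j\in\{e,e+1\}$ on $C$. If $e\leq R$, take $o_j=-1$. The facet $p_j=m$ is then at distance at least $m-R-1>R$ from $C$. Otherwise take $o_j=1$, and the facet $p_j=0$ is at distance greater than $R$.

\emph{Step 2: the words.} Let $h=d+H$ and $T=h+d+2$. For $\beta\in\{\pm1\}^\nu$, the word $\q^\beta$ requests the following modes at all nodes of box $c$:
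\begin{itemize}
\item mode $1$ at time $0$, and mode $2$ at times $1,\dots,h$;
\item mode $3$ if $\beta_c=-1$, or mode $4$ if $\beta_c=1$, at times $h+1,\dots,h+d+1$.
\end{itemize}
Suppose that every box $c$ has a type $o_c$. Applying Lemma \ref{LemGadget}(i) in box $c$ with label $(\beta_c,o_c)$ shows that $\q^\beta$ is $1$--enforceable from $q_0$. All these words agree up to $q_{h+1}$. Hence the inputs of a fixed scheme at times $t\leq d+1$ do not depend on $\beta$.

\emph{Step 3: one box.} Fix a scheme. We say that it \emph{fails} in box $c$ if, from every initial state, some coordinate of that box deviates from the word by at least $\kappa_d$ at some time. Since the boxes are uncoupled and more than $R$ apart, failure in box $c$ depends only on $(\beta,o_c)$.

Let $\beta^-$ and $\beta^+$ be sign vectors with $\beta_c^\pm=\pm1$. We claim that the scheme fails in box $c$ for one of these vectors and some type.

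Make box $c$ overconstrained, and apply the scheme to both words. Suppose that some node of the box uses a mode other than the requested one. By $(*)$, it does so for some type as well, and the claim follows. We may thus assume that all modes in the box are as requested.

Divide the solid box $[0,m]^d$ into unit cubes. For each face $F$ of this complex, let $p(F)$ be its coordinatewise smallest vertex. If $F'$ is a facet of $F$, then $p(F')$ and $p(F)$ are equal or adjacent. The barycentric subdivision has one vertex for each face, and one $d$--simplex for each flag $F_0\subset\dots\subset F_d$ with $\dim F_k=k$.

Triangulate $[0,m]^d\times[-h,h]$ by the standard subdivision of prisms. The vertices are the pairs $(F,s)$ with $s\in[-h;h]$. The maximal simplices are
\begin{equation}\label{simplex}
(F_0,s),\dots,(F_k,s),(F_k,s'),\dots,(F_d,s'),
\end{equation}
where $k\in[0;d]$ and $s,s'$ are consecutive integers with $|s'|=|s|+1$. Associate with $(F,s)$ the event
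\[
(p(F),\,1+|s|+\dim F).
\]
Each sequence (\ref{simplex}) becomes a causal path with $d+1$ steps. Its times are at least $1$, and its nodes are vertices of the unit cube $F_d$.

Give $(F,s)$ the label used at its event, under $\beta^+$ if $s\geq0$ and under $\beta^-$ if $s\leq0$. The two prescriptions agree for $s=0$, by Step 2. For $s=\pm h$, the requested mode forces $a^0=\pm1$. If $F$ lies in the facet $p_j=0$ or $p_j=m$, then so does $p(F)$, which forces $a^j=-1$ or $a^j=1$ respectively.

By Lemma \ref{LemKuhn}, some simplex (\ref{simplex}) has $d+2$ distinct labels. It lies in $s\geq0$ or in $s\leq0$. So, for one of the two words, the label changes at every step of a causal path with $d+1$ steps. By $(*)$, the scheme uses the same inputs along this path for some type. Lemma \ref{LemGadget}(ii) then gives a coordinate equal to $\kappa_d$, which proves the claim.

\emph{Step 4: the coordinator.} For each box $c$ there is a sign $\sigma_c$ such that every $\beta$ with $\beta_c=\sigma_c$ admits a type on which the scheme fails in box $c$. Otherwise we could choose $\beta^-$ and $\beta^+$ contradicting Step 3.

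Draw $\beta$ and all types independently and uniformly. Given $\beta$, failures in different boxes are independent. The probability that the scheme fails in no box is therefore at most
\[
\mathbb{E}_\beta\prod_{c:\,\beta_c=\sigma_c}(1-2^{-d})=(1-2^{-d-1})^\nu\leq\exp(-2^{-d-1}\nu)<2^{-B}.
\]
By a union bound, some network and word make all $2^B$ schemes fail. This proves (a).

\emph{Step 5: unlimited preview.} For (b), use the same networks and the single word that requests mode $2$ at times $0,\dots,d$. It is $1$--enforceable by Lemma \ref{LemGadget}(i). Fix the initial state of Lemma \ref{LemGadget}(iii) in every box, and $0$ elsewhere. Apply a scheme to an overconstrained box, treating wrong modes as in Step 3. Label the vertex $F$ of the barycentric subdivision by the signs $(a^1,\dots,a^d)$ used at $(p(F),\dim F)$.

Lemma \ref{LemKuhn} gives a causal path from time $0$, inside one unit cube, with $d$ steps and $d$ changes. By $(*)$ and Lemma \ref{LemGadget}(iii), some type yields error at least $\kappa_d$ in this box. With random types, the probability that no box yields such an error is at most $(1-2^{-d})^\nu<2^{-B}$. We conclude as before.

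For (c), request mode $1$ at time $0$ and mode $2$ at times $1,\dots,d+1$. Repeat the argument with the events $(p(F),1+\dim F)$ and Lemma \ref{LemGadget}(ii).
\end{proof}

\begin{remark}\label{RemCycle}
The proof applies unchanged to cycles and tori of side $n$, since the boxes remain more than $R$ apart. The length of the words does not depend on $n$. For a single--word specification, the combined tests of \cite{PPD} amount to one bit per transition, which on large grids is below the bound on $B$.
\end{remark}

This solves Problem \ref{problem} for grids and for all minor--closed classes.

\begin{corollary}\label{CorExact}
For the class of $d$--dimensional grids, $\knom=\krob=\kappa_d$. For a minor--closed class $\G$, the values $\knom(\G,\lambda)$ and $\krob(\G,\lambda)$ both equal
\begin{itemize}
\item $1+2\lambda$, if $\G$ omits some path;
\item $1+2\lambda+2\lambda^2$, if $\G$ contains all paths but omits some planar graph;
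\item $1+2\lambda+2\lambda^2+2\lambda^3$, if $\G$ contains all planar graphs but omits some graph;
\item $(1+\lambda)/(1-\lambda)$, if $\G$ contains all graphs.
\end{itemize}
\end{corollary}

\begin{proof}
The statement on grids follows from Corollary \ref{CorUpper} and Theorem \ref{ThGrid}(a) with $B=0$. In the four listed cases, $\G$ contains all grids of dimension $0$, $1$, $2$ and of every dimension, respectively. This gives the lower bounds.

In the first case the components have bounded diameter, so $\asdim\G=0$. By \cite[Theorems 1.1 and 1.2]{BBE}, a minor--closed class has asymptotic dimension at most $2$ if it omits a graph, and at most $1$ if it omits a planar graph. Corollary \ref{CorUpper} and Proposition \ref{PropBase} give the upper bounds.
\end{proof}

Thus the unquantized rule of \cite{PPD} is optimal over the class of all graphs. We next show that, for the robust ratio on grids with diagonals, the lower bound does not require vector states.

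\begin{proposition}\label{PropScalar}
Let $d\geq1$. On $[0;2R+2]^d$, join nodes at distance $1$ in the infinity norm. On this graph, every scheme with radius $R$ and any preview has robust ratio at least $\kappa_d$, even when restricted to nonlinear networks with scalar states and $|\U_i|\leq2d+3$.
\end{proposition}

\begin{proof}
Let $M=(2\kappa_d+2)/(1-\lambda)$ and $q_{t,i}=Mt$ for $t\in[0;d+1]$. A zero input gives $x_i^+=0$. An input $(a,\mu)\in\{\pm1\}\times[1;d+1]$ gives
\[
x_i^+=M\mu+a\Big(1+\lambda\min_{b=\pm1}\max_{j\in\mathcal{N}[i]}|x_j-M(\mu-1)-b|\Big).
\]
Assumption \ref{A1} holds. Define types and the overconstrained box as before, with restriction $(j,\pm1)$ now forcing $a=\pm1$ in mode $\mu=j$ on the corresponding facet. Property $(*)$ still holds. For type $o$ the word is $1$--enforceable: start from $x_i(0)=1$, use $(o_j,j)$ everywhere at time $j-1$ for $j\in[1;d]$, and finally use $(1,d+1)$.

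Suppose that the error up to time $t$ is below $\kappa_d$. Then an input at time $t$ that is not of mode $t+1$ gives a deviation of at least $M(1-\lambda)-1-\lambda(\kappa_d+1)\geq\kappa_d$. By $(*)$, we may assume that the scheme uses only inputs of mode $t+1$ at time $t$ on the overconstrained box.

Label each node by its signs at times $0,\dots,d-1$, and extend the labeling multilinearly to the unit cubes. By the Poincar\'e--Miranda theorem the extension has a zero. Hence there is a unit cube $C$ on which none of these $d$ signs is constant. Pass to the type given by $(*)$, and take $x(0)\in\{\pm1\}^V$ nonconstant on $C$.

The nodes of $C$ are mutually adjacent. If the deviations $x_i(t)-Mt$ on $C$ have modulus at least $E$ and take both signs, then the next deviations on $C$ have modulus at least $1+\lambda(E+1)$ and the signs of the inputs. Applying this for $t=0,\dots,d$, starting from $E=1$, gives $\kappa_d$.
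\end{proof}

\subsection{Arbitrary classes of graphs}
A class of asymptotic dimension $d$ need not contain grids. Lemma \ref{LemCover} still forces $d$ changes within a bounded number of steps, which suffices as $\lambda\to1$.

\begin{theorem}\label{ThAsdim}
Let $d\geq0$ be an integer with $\asdim\G\geq d$. There is an $\ell\in\mathbb{N}_0$, depending only on $\G$ and $d$, such that every scheme with finite radius and any preview has nominal ratio at least $1+2d\lambda^\ell$ and robust ratio at least $1+2(d+1)\lambda^{\ell+1}$. Consequently,
\[
2\asdim\G+1\leq\lim_{\lambda\uparrow1}\knom(\G,\lambda)\leq\lim_{\lambda\uparrow1}\krob(\G,\lambda)=2\asdim\G+3,
\]
where infinite values are allowed.
\end{theorem}

\begin{proof}
If $d\geq1$, choose an integer $r\geq1$ such that, for every $D$, some graph in $\G$ has no $(r,D)$--cover with $d$ families, and set $\ell=rd$. If $d=0$, set $\ell=0$. Given a scheme with radius $R$, let $\rho=R+\ell$. For $d\geq1$, choose $G\in\G$ with no $(r,2\rho)$--cover with $d$ families. For $d=0$, choose any $G\in\G$.

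Consider (\ref{gadget}) on $G$ with depth $\ell+1$, modes $1$ and $2$, and labels $\Lambda=V\cup\{\ast\}$. In the overconstrained network, node $i$ admits only the labels $a\in V$ with $\dist(i,a)\leq\rho$. For $v\in V$, let $\Sigma^v$ keep this restriction at the nodes within distance $\rho$ of $v$, and admit all labels elsewhere. Label $v$ is admissible everywhere in $\Sigma^v$. At the nodes within distance $\ell$ of $v$, the scheme chooses the same inputs for $\Sigma^v$ as for the overconstrained network.

For the robust ratio, request mode $2$ at times $0,\dots,\ell$. This word is $1$--enforceable for every $\Sigma^v$. Apply the scheme to the overconstrained network. If a node $v$ uses a wrong mode, the error on $\Sigma^v$ is at least $\kappa_\infty$. Since $d\leq\ell$, this exceeds both claimed bounds.

Otherwise, some causal path from time $0$ to time $\ell$ has at least $d$ changes of label. This is trivial for $d=0$ and follows from Lemma \ref{LemCover} for $d\geq1$. Let $v$ be the last node of the path. The inputs along the path are unchanged for $\Sigma^v$. By Lemma \ref{LemGadget}(iii), the error from some initial state within distance $1$ of $q_0$ is at least $1+2(d+1)\lambda^{\ell+1}$.

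For the nominal ratio, request mode $1$ at time $0$ and mode $2$ at times $1,\dots,\ell+1$. This word is $1$--enforceable from $q_0$ for every $\Sigma^v$. The same argument, shifted by one time step, gives error at least $1+2d\lambda^\ell$ by Lemma \ref{LemGadget}(ii).

The limits exist by monotonicity, and Corollary \ref{CorUpper} gives the upper bound.
\end{proof}

Unlike Theorem \ref{ThGrid}, this proof uses subsystems whose size grows with the graph. It relies on the fact that the radius in Definition \ref{DefScheme} does not depend on the size of the subsystems.

\section{Synthesis for regular languages and computational complexity}\label{sec6}

So far the word has been given. We now show how to select it from a regular language $L_Q$ over a finite set $Y_Q$ of states. Let $L_{\mathrm{loc}}$ be the set of locally enforceable words over $Y_Q$.

\begin{proposition}\label{PropReg}
Under the hypotheses of Theorem \ref{ThUpper}, the language $L_Q\cap L_{\mathrm{loc}}$ is regular. It contains every $\theta$--enforceable word of $L_Q$, and the controllers (\ref{ctrl}) enforce each of its words within accuracy (\ref{bound}).

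Suppose in addition that the cover is given, that evaluating $f_i$ has unit cost, and that $d$, $D$, $L$, $1/\delta$, the degrees, $n_i$ and $|\U_i|$ are bounded by constants. Then an automaton for $L_{\mathrm{loc}}$ can be built in time $O(N(|Y_Q|+1)^{2L+1})$.
\end{proposition}

\begin{proof}
The inclusion and the accuracy follow from Theorem \ref{ThUpper}. Whether a plan exists for $(b,K)$ depends on the word only through the factor $q_{bP}\dots q_{\min\{T,(b+1)P\}}$, and not otherwise on $b$. Call a factor \emph{good} if it admits a plan for every cluster.

The automaton stores the symbols read since the start of the current block. On completing a factor of $P+1$ symbols, it retains only the last symbol if the factor is good, and blocks otherwise. A state is marked if it stores a single symbol or a good factor. This automaton recognizes $L_{\mathrm{loc}}$.

There are at most $(|Y_Q|+1)^{P+1}$ factors and at most $(d+1)N$ clusters. Under the additional assumptions, the plans for one factor and one cluster can be enumerated in constant time.
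\end{proof}

A word is then selected from the trim product of this automaton with one for $L_Q$. The tests for different clusters can run in parallel. The dependence on $N$ is linear, as in \cite{PPD}, but the constant is exponential in the number of variables of a plan.

\section{An example}\label{sec7}

The example in \cite{PPD} is a ring of heated rooms that satisfies Assumption \ref{A1} with $\lambda=0.955$. For this rate, Proposition \ref{PropBase} guarantees ratio $\kappa_\infty\approx43.44$.

A cycle with at least $8L$ nodes can be cut into an even number of arcs, each with between $4L$ and $8L$ nodes. Assigning the arcs alternately to two families gives a $(4L,8L)$--cover. A shorter cycle is a single cluster. Theorem \ref{ThUpper} therefore applies with $d=1$ and radius $12L$. For $\delta=0.01$, bound (\ref{bound}) gives a ratio below $13.3$ with $L=8$ and below $4.94$ with $L=70$, whatever the number of rooms. By Theorem \ref{ThGrid} and Remark \ref{RemCycle}, no scheme with finite radius and preview has ratio below $\kappa_1\approx4.73$ on all rings. For a planar layout the optimal ratio is $\kappa_2\approx6.48$.

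These are worst--case figures over all networks with the given layout and rate. They do not describe the performance on the particular thermal model. Exhaustive enumeration of plans would also be impractical for these values of $L$.

\section{Conclusions}\label{sec8}

For networks with finite input sets that contract in the infinity norm, we determined the optimal accuracy ratio of open--loop design with finite radius and preview, on grids and on all minor--closed classes. On an arbitrary class, this ratio is bounded uniformly in the contraction rate exactly when the asymptotic dimension is finite.

Two gaps remain, both for the nominal ratio. With unlimited preview, we have only shown that its optimal value on $d$--dimensional grids, $d\geq1$, lies between $\kappa_{d-1}$ and $\kappa_d$. For a general class of asymptotic dimension $d$, we have only shown that its limit as $\lambda\to1$ lies between $2d+1$ and $2d+3$. Feedback controllers, which can signal through the plant, and general incremental Lyapunov functions are not covered.

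\section{Appendix}

\subsection{Notation}
We write $\mathbb{N}_0$ for the nonnegative integers, $[a;b]$ for the integers from $a$ to $b$, and $\Vert\cdot\Vert$ for the infinity norm. The indicator $\ind[S]$ is $1$ if statement $S$ holds and $0$ otherwise. The function $\dist$ is the shortest--path distance in $G$. It is infinite between different components, and from a node to the empty set. A class of graphs is \emph{minor--closed} if it contains every nonempty graph obtained from one of its members by deleting nodes, deleting edges and contracting edges.

\subsection{Sign labelings of a box}
Let $Q=\prod_{j=1}^e[\alpha_j,\beta_j]$ with $e\geq1$ and $\alpha_j<\beta_j$, and let $g:Q\to\mathbb{R}^e$ be continuous. Suppose that, for each $j$, we have $g_j\leq0$ on the facet $\{p_j=\alpha_j\}$ and $g_j\geq0$ on the facet $\{p_j=\beta_j\}$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that $g$ has a zero. The following consequence is a form of the cubical Sperner lemma \cite{Kuhn}.

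\begin{lemma}\label{LemKuhn}
Label the vertices of a finite triangulation of $Q$ by elements of $\{\pm1\}^e$. Suppose that, for each $j$, the $j$--th sign is $-1$ on $\{p_j=\alpha_j\}$ and $1$ on $\{p_j=\beta_j\}$. Then some simplex has $e+1$ distinct labels.
\end{lemma}

\begin{proof}
Extend the labeling affinely on each simplex to a map $g:Q\to[-1,1]^e$. Applying the Poincar\'e--Miranda theorem to $g-y$, for each $y\in[-1,1]^e$, shows that $g$ is onto. If every simplex had at most $e$ distinct labels, the image of $g$ would lie in a finite union of affine hyperplanes, a contradiction.
\end{proof}

\end{document}
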